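# Stochastic Proximal Gradient with Minibatches of Constraints. Application to Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading term in the guarantees for minibatch stochastic proximal gradient depends on the minibatch size $N$ and the number of iterations $T$ only through the number of samples $K=NT$. We ask whether the grouping of the samples is really immaterial when the nonsmooth components are constraints indexed smoothly by an $m$-dimensional parameter. We determine the exact order of the stationary error, uniformly in the stepsize and in $N$. With $K$ samples, constraint sampling causes a mean squared error of order $K^{-4/(m+2)}$ for $N\le K^{m/(m+2)}$, and $N^{1-2/m}/K$ for larger $N$. Thus large minibatches improve the exponent for $m=1$, leave it unchanged for $m=2$, and worsen it for $m\ge3$. Solving exactly the program that retains all $K$ constraints gives an error of order $K^{-2/m}$. For $m\ge3$, it is therefore polynomially more accurate to project once on each constraint and then discard it.

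## 1 Introduction

Pătrașcu, Păduraru and Irofti [1] study the composite problem
$$\min_{w\in\mathbb R^n}\ \mathbb E[f(w;\xi)]+\mathbb E[h(w;\xi)].$$
Their algorithm, SPG-M, takes a minibatch gradient step and then applies the *joint* proximal map of $N$ sampled nonsmooth terms. The leading term of their iteration complexity is $\mathcal O(1/(N\epsilon))$, so one joint step counts as much as $N$ single steps. Can it be worth more than its $N$ samples, or less?

We answer this question when $h(\cdot;\xi)$ is the indicator of $X_\xi=\{w:g(w;\xi)\le0\}$ and $\xi$ ranges over an $m$-dimensional continuum:
$$\min_w\ f(w):=\mathbb E[f(w;\xi)]\quad\text{subject to}\quad w\in X:=\bigcap_{\xi\in\Omega}X_\xi. \tag{1}$$
Examples are robust convex programs, and the population hard-margin SVM for data on an $m$-dimensional surface. The joint proximal map is now the projection on the intersection of $N$ sampled sets. The answer is expressed through
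$$r(\mu,N)=\min\Big\{(\mu/N)^{\frac2{m+2}},\,N^{-\frac2m}\Big\},\qquad \mathcal E(\mu,N)=r\,(r+\mu). \tag{2}$$

**Contributions.** $(i)$ For smooth nondegenerate problems, with exact gradients and stepsize $\mu$, the stationary mean squared error is $\mathcal O(\mathcal E(\mu,N))$. Under a curvature condition we prove a matching lower bound on every instance (Theorem 6).

$(ii)$ With decreasing stepsizes and $K=NT$ samples, the error is at most of order
$$\mathcal E(1/T,N)\asymp\begin{cases}K^{-4/(m+2)},&N\le K^{m/(m+2)},\\ N^{1-2/m}/K,&N\ge K^{m/(m+2)},\end{cases} \tag{3}$$
plus an exponentially small transient and the usual $\mathcal O(1/K)$ term for gradient noise (Theorem 7). Already on the Euclidean ball, no deterministic stepsize sequence in the range allowed in [1] improves (3) (Theorem 9).

$(iii)$ The *scenario program*, which minimizes $f$ under all $K$ sampled constraints, has error of exact order $K^{-2/m}$ (Theorem 8). For $m\ge3$, SPG-M thus reduces the sample complexity from $\epsilon^{-m/2}$ to $\epsilon^{-(m+2)/4}$.

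The reason is that the sampled constraints which act on the iterate have normals tilted by about $\sqrt r$ from the optimal ones. A scenario solution is determined by a few tilted constraints and inherits their tilt. SPG-M keeps meeting new ones, and their tilts cancel to first order (Lemma 3).

### 1.1 Previous work

Rates for random constraint projection [2, 3, 4] and its minibatch variants [5, 6, 7] rest on linear regularity, $\operatorname{dist}^2(w,X)\le C\,\mathbb E\operatorname{dist}^2(w,X_\xi)$, or on its analogue for constraint functions. The analyses in [1, 8] use instead a square-integrable subgradient or multiplier at the optimum. Both hypotheses fail for every problem considered here, so those results neither cover nor contradict ours.

For the scenario program [9], bounds on the optimal value are given in [10], and Still [11] bounds the error of the solution for deterministic grids. The upper bound in Theorem 8 is a random counterpart of those estimates; our comparison uses the lower bound. Methods that adapt the sampling law or take ascent steps in $\xi$, as in [12, 13], require more than an i.i.d. stream of constraints.

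Averaging subsample estimators is known to beat the full-sample estimator for nearest neighbours [14] and in cube-root problems [15]; see [16] for stochastic programs. Contribution $(iii)$ is an effect of this kind, which we have not found in the literature on constraint sampling. We take the use of the invariant law from [17], and the separation of normal and tangential errors from [18]. The matrices $H_j$ below come from the classical local reduction of semi-infinite programs [19].

### 1.2 Preliminaries and notations

We write $|\cdot|$ for the Euclidean norm, $\|Y\|_l=(\mathbb E|Y|^l)^{1/l}$, and $\pi_Y$ for the projection on a closed convex set $Y$. Gradients without a subscript are taken in $w$, and all data are measurable in $\xi$. Positive constants $c,C$ may depend on the problem and on moment exponents, but never on $\mu,N,T,K$. Let $w^*$ solve (1), and let $s(\xi)=-g(w^*;\xi)\ge0$ be the slack.

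**Assumption 1.**

$(i)$ Each $\nabla f(\cdot;\xi)$ is $L$-Lipschitz, $f$ is $\sigma$-strongly convex with $\sigma>0$, and $\Sigma^2:=\mathbb E|\nabla f(w^*;\xi)-\nabla f(w^*)|^2<\infty$.

$(ii)$ Each $g(\cdot;\xi)$ is convex and differentiable. On bounded sets, $g$ and $\nabla g$ are bounded and $\nabla g$ is Lipschitz, uniformly in $\xi$. Some point $w_s$ satisfies $\sup_\xi g(w_s;\xi)<0$.

$(iii)$ $\Omega$ contains disjoint sets $U_1,\dots,U_q$, $q\ge1$, each identified with the closed unit ball of $\mathbb R^m$, with centre $0_j$. On $U_j$ the sampling law has a positive $C^1$ density, $g$ is $C^3$ in $(w,\xi)$, $s(0_j)=0$, and $s(\xi)\ge c|\xi|^2$. Outside these sets, $s\ge c$.

$(iv)$ With $a_j=\nabla g(w^*;0_j)$, there are $y_j>0$ such that $\nabla f(w^*)+\sum_jy_ja_j=0$.

Thus there are finitely many active indices, they are nondegenerate, and strict complementarity holds. The $a_j$ need not be linearly independent. By $(iii)$, $\mathbb P(s\le u)\le Cu^{m/2}$ for all $u>0$. Since $\langle a_j,w^*-w_s\rangle>0$, we have $\nabla f(w^*)\ne0$.

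Almost every constraint is inactive at $w^*$, so no integrable multiplier exists. Moreover, the point $w^*-\tau\nabla f(w^*)$ lies at distance $\tau|\nabla f(w^*)|$ from $X$, but violates a sampled constraint with probability tending to zero as $\tau\downarrow0$. So linear regularity fails too.

Let $P$ be the orthogonal projector on $\mathcal T=\{a_1,\dots,a_q\}^\perp$, and let $Q=\mathrm{Id}-P$. Put
$$A_j=\nabla^2_\xi s(0_j)\succ0,\qquad B_j=\partial_\xi\nabla g(w^*;0_j)\in\mathbb R^{n\times m},$$
$$H_j=\nabla^2g(w^*;0_j)+B_jA_j^{-1}B_j^{\top}\succeq0 .$$
We call the problem *curved* if $PB_j\ne0$ for every $j$. This is needed only for lower bounds. Finally, let
$$V(x)=\max_j\langle a_j,x-w^*\rangle_+,\qquad \mathbb B=\{x:|x-w^*|\le|\nabla f(w^*)|/\sigma\},\qquad\bar\mu=\frac{\sigma}{8L^2}.$$

## 2 Stochastic Proximal Gradient with Minibatches of Constraints

For a minibatch $I=(\xi_1,\dots,\xi_N)$, write $X_I=\bigcap_iX_{\xi_i}$. Applied to (1), with exact proximal steps, the algorithm of [1] is as follows.

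> **SPG-M.** For $k\ge0$:
> 1. Draw a fresh minibatch $I^k$ of $N$ independent samples.
> 2. Set $\displaystyle v^k=w^k-\frac{\mu_k}N\sum_{\xi\in I^k}\nabla f(w^k;\xi)$ and $w^{k+1}=\pi_{X_{I^k}}(v^k)$.

Until Theorem 7 we use exact gradients and a constant stepsize $\mu\le\bar\mu$. One step is written
$$v=w-\mu\nabla f(w),\quad w^+=\pi_{X_I}(v),\quad p=v-w^+,\quad\Delta=w^+-w,\quad e=w-w^*.$$
A superscript $+$ means evaluation at $w^+$. The symbols $\mathbb E_w,\mathbb P_w$ refer to $I$, with $w$ fixed.

The gradient step is a $(1-\sigma\mu)$-contraction, so $|v-w^*|\le(1-\sigma\mu)|e|+\mu|\nabla f(w^*)|$. Hence it preserves $\mathbb B$, as does every projection on a closed convex set containing $w^*$. We take $w\in\mathbb B$.

By the Slater condition, the projection has multipliers. We select those of least norm:
$$p=\sum_i\lambda_i\nabla g(w^+;\xi_i),\qquad\lambda_i\ge0,\qquad\lambda_ig(w^+;\xi_i)=0.$$
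Let $\Lambda=\sum_i\lambda_i$ and $\Lambda_j=\sum_{i:\,\xi_i\in U_j}\lambda_i$. Convexity gives $\langle p,w^+-w_s\rangle\ge c\Lambda$. Therefore
$$c\Lambda\le|p|\le C\Lambda,\qquad|p|\le\operatorname{dist}(v,X). \tag{4}$$

### 2.1 Estimates per iteration

For $z\in X$, the inequality $\langle p,z-w^+\rangle\le0$ is equivalent to
$$|w^+-z|^2\le|w-z|^2-|\Delta|^2+2\mu\langle\nabla f(w),z-w^+\rangle.$$
Put $\delta=\nabla f(w)-\nabla f(w^*)$. Using Assumption 1$(iv)$ and $-|\Delta|^2-2\mu\langle\delta,\Delta\rangle\le\mu^2|\delta|^2$, we get
$$|w^+-z|^2\le|w-z|^2+\mu^2|\delta|^2+2\mu\langle\delta,z-w\rangle+2\mu\sum_jy_j\langle a_j,w^+-z\rangle. \tag{5}$$
In particular, $z=w^*$ gives
$$|e^+|^2\le(1-\sigma\mu)|e|^2+C\mu V^+. \tag{6}$$

**Lemma 2.** *For $x\in\mathbb B$ and $\xi\in\Omega$,*
$$g(x;\xi)\le V(x)+C|x-w^*|^2-s(\xi)/2, \tag{7}$$
$$cV(x)\le\operatorname{dist}(x,X)\le C\big(V(x)+|x-w^*|^2\big), \tag{8}$$
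$$\mathbb P\big(g(x;\xi)\ge V(x)/2\big)\ge cV(x)^{m/2}. \tag{9}$$
*Every random point $x\in X_I\cap\mathbb B$ satisfies $\|V(x)\|_l\le CN^{-2/m}$ for all $l\ge1$.*

*Proof.* On $U_j$,
$$g(x;\xi)\le-s(\xi)+\langle a_j,x-w^*\rangle+C|\xi||x-w^*|+C|x-w^*|^2.$$
Elsewhere $g(x;\xi)\le-s(\xi)+C|x-w^*|$ and $s\ge c$. Young's inequality gives (7) in both cases.

The function $V$ is Lipschitz and vanishes on $X$, which gives the first half of (8). For the second half, let $G=\sup_\xi g(x;\xi)_+$ and $G_s=-\sup_\xi g(w_s;\xi)$. The point $(G_sx+Gw_s)/(G_s+G)$ is feasible and lies within $CG$ of $x$. Now apply (7).

Let $0<u\le V(x)$. By convexity, $g(x;0_j)\ge u$ for some $j$. Consider the $\xi\in U_j$ with $|\xi|\le c\sqrt u$ that lie in a closed orthant containing $\nabla_\xi g(x;0_j)$. Taylor's formula gives $g(x;\xi)\ge u/2$ on this set, whose probability is at least $cu^{m/2}$. Taking $u=V(x)$ proves (9).

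For fixed $u$ there are only $q2^m$ such sets. If $x\in X_I$ and $V(x)\ge u$, one of them contains no sample. Hence $\mathbb P(V(x)\ge u)\le q2^m\exp(-cNu^{m/2})$, and integration gives the last claim. ∎

By (7),
$$\lambda_i>0\quad\Longrightarrow\quad s(\xi_i)\le C\big(V^++|e^+|^2\big). \tag{10}$$
An active normal can therefore differ from $a_j$ by the square root of the right-hand side. The next lemma shows that, in the mean, the square root disappears. It requires no symmetry and is uniform in $N$.

**Lemma 3.** *For every $w\in\mathbb B$,*
$$\Big|\mathbb E_w\Big[p-\sum_j\Lambda_j(a_j+H_je^+)\Big]\Big|\le C\,\mathbb E_w\big[\Lambda(V^++|e^+|^2)\big].$$

*Proof.* Fix $i$, $j$ and all samples except $\xi_i$. Regard $\Phi=\frac12\operatorname{dist}^2(v,X_I)$ as a function of $\xi_i\in U_j$, and let $\Phi_{-i}$ be its value when constraint $i$ is deleted. The Lagrangian
$$\mathcal L(x)=\tfrac12|x-v|^2+\sum_k\lambda_kg(x;\xi_k)$$
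is $1$-strongly convex and has minimum $\Phi$ at $w^+$. Evaluating it at the projection computed without constraint $i$ gives
$$0\le\Phi-\Phi_{-i}\le C\lambda_i. \tag{11}$$

Now replace $\xi_i$ by $\xi'\in U_j$, and let $x'$ be the new projection. Since $x'$ is feasible for the new minibatch,
$$\begin{aligned}\Phi(\xi')&\ge\mathcal L(x')+\lambda_i[g(x';\xi')-g(x';\xi_i)]\\
&\ge\Phi(\xi_i)+\tfrac12|x'-w^+|^2+\lambda_i[g(x';\xi')-g(x';\xi_i)]\\
&\ge\Phi(\xi_i)+\lambda_i\langle\nabla_\xi g(w^+;\xi_i),\xi'-\xi_i\rangle-C|\xi'-\xi_i|^2.\end{aligned}$$
The last line uses $\lambda_i\le C$, Taylor's formula, and Young's inequality for the term $C|x'-w^+||\xi'-\xi_i|$. This holds for every pair $\xi_i,\xi'$. Thus $\Phi$ is Lipschitz, and $\nabla_\xi\Phi=\lambda_i\nabla_\xi g(w^+;\xi_i)$ almost everywhere.

Let $\rho$ be the density on $U_j$. Let $\chi$ be smooth, supported in the interior of $U_j$, and equal to $1$ for $|\xi|\le1/2$. Since $\Phi_{-i}$ does not depend on $\xi_i$, integration by parts gives
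$$\mathbb E_{\xi_i}\Big[1_{\xi_i\in U_j}\frac{\chi(\xi_i)}{\rho(\xi_i)}\lambda_i\nabla_\xi g(w^+;\xi_i)\Big]=-\int_{U_j}(\Phi-\Phi_{-i})\nabla_\xi\chi\,d\xi .$$
On the support of $\nabla_\xi\chi$ we have $s\ge c$. By (11), the right-hand side has norm at most $C\,\mathbb E_{\xi_i}[\lambda_is(\xi_i)]$. On the left-hand side, $\chi/\rho=1/\rho(0_j)+\mathcal O(|\xi_i|)$ and
$$\nabla_\xi g(w^+;\xi_i)=-A_j\xi_i+B_j^\top e^++\mathcal O(|\xi_i|^2+|e^+|^2).$$
Average over the other samples, sum over $i$, and use (10):
$$\Big|\mathbb E_w\sum_{i:\,\xi_i\in U_j}\lambda_i\big(\xi_i-A_j^{-1}B_j^\top e^+\big)\Big|\le C\,\mathbb E_w\big[\Lambda(V^++|e^+|^2)\big].$$
On $U_j$ we also have
$$\nabla g(w^+;\xi_i)=a_j+H_je^++B_j\big(\xi_i-A_j^{-1}B_j^\top e^+\big)+\mathcal O(|\xi_i|^2+|e^+|^2).$$
Samples outside $\bigcup_jU_j$ contribute at most $C\sum_i\lambda_is(\xi_i)$ to $|p|$. Substituting in the formula for $p$ and using (10) again proves the lemma. ∎

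For the lower bounds we need minibatches whose active normals all tilt the same way.

**Lemma 4.** *Let the problem be curved. There are a unit vector $\nu\in\mathcal T$ and $\kappa_0>0$ with the following property. Fix $\kappa\in(0,\kappa_0]$ and $M\ge1$. For all sufficiently small $r>0$ there are sets $R_j\subset U_j$, independent of $M$, such that for $x\in\mathbb B$ and $\xi\in R_j$,*
$$g(x;\xi)\ge\langle a_j,x-w^*\rangle-C\kappa\big(r+|x-w^*|^2\big), \tag{12}$$
$$\langle\nu,\nabla g(x;\xi)\rangle\ge c\kappa\sqrt r-C|x-w^*|, \tag{13}$$
*with $c,C$ independent of $\kappa,M$.*

*For nonempty $J\subset\{1,\dots,q\}$, let $\mathcal A_J$ be the event that each $R_j$, $j\in J$, contains exactly one sample and all other samples have $s>Mr$. If $N\ge|J|$ and $Nr^{m/2}\le1$, then $\mathbb P(\mathcal A_J)\ge c_{\kappa,M}(Nr^{m/2})^{|J|}$.*

*Proof.* The space $\mathcal T$ is not a finite union of proper subspaces, so we can choose $\nu$ with $B_j^\top\nu\ne0$ for every $j$. Set
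$$R_j=\Big\{\xi\in U_j:\ |\xi|\le\kappa\sqrt r,\ \ \langle B_j^\top\nu,\xi\rangle\ge\tfrac12\kappa\sqrt r\,|B_j^\top\nu|\Big\}.$$
Inequality (12) follows from $g(x;\xi)\ge-s(\xi)+\langle\nabla g(w^*;\xi),x-w^*\rangle$. Inequality (13) follows from $\nabla g(w^*;\xi)=a_j+B_j\xi+\mathcal O(|\xi|^2)$ and $\nu\perp a_j$.

For small $\kappa_0$ we have $R_j\subset\{s\le r\}$. Hence
$$\mathbb P(\mathcal A_J)=\frac{N!}{(N-|J|)!}\ \mathbb P(s>Mr)^{N-|J|}\prod_{j\in J}\mathbb P(R_j).$$
Here $\mathbb P(R_j)\ge c\kappa^mr^{m/2}$, and $\mathbb P(s\le Mr)\le\min\{1/2,\,CM^{m/2}/N\}$ for small $r$. The bound follows. ∎

## 3 Iteration complexity in expectation

For every $I$, the map $w\mapsto w^+$ is a $(1-\sigma\mu)$-contraction of $\mathbb B$. By the Banach fixed point theorem in the Wasserstein metric, there is a unique invariant law on $\mathbb B$. In Lemma 5 and Theorem 6, $w$ has this law and is independent of $I$, so $w^+$ has the same law.

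Let $r=r(\mu,N)$, $\theta=r+\mu$ and $\gamma=\sqrt{r\theta}=\sqrt{\mathcal E(\mu,N)}$. Note that $r\le\gamma\le\theta\le C$. There are two regimes:

- *Sparse:* $\mu<N^{-2/m}$. Then $\mu\le r$ and $Nr^{m/2}=\mu/r$.
- *Dense:* $\mu\ge N^{-2/m}$. Then $r\le\mu$ and $Nr^{m/2}=1$.

In both regimes $\mu/\theta\le Nr^{m/2}\le1$. Also $\theta\to0$ as $\mu\to0$, uniformly in $N$.

**Lemma 5.** *Let $Z=|Qe|+|e|^2$ and $S=r+Z+Z^+$. For all $l\ge1$ and $\alpha,\beta\ge0$,*
$$\|Z\|_l\le Cr,\qquad\big\|\mathbb E_w[1_{p\ne0}\,\Lambda^\alpha S^\beta]\big\|_l\le C\mu\,\theta^{\alpha-1}r^\beta. \tag{14}$$

*Proof.* We may assume $l\ge2$.

**Step 1: bounds on $V$ and $|e|^2$.** Stationarity and (6) give
$$\||e|^2\|_l\le C\|V(w)\|_l. \tag{15}$$
We show that $\|V(w)\|_l\le Cr$. In the dense regime this follows from Lemma 2 applied to $w^+$.

In the sparse regime, let $d=\operatorname{dist}(v,X)$. Since $\operatorname{dist}^2(w^+,X)\le d^2-|p|^2$ and $|v-w|\le C\mu$,
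$$\operatorname{dist}^l(w^+,X)\le d^l-|p|^2d^{l-2},\qquad\operatorname{dist}^l(w,X)\ge d^l-C\mu d^{l-1}.$$
Stationarity gives $\mathbb E[|p|^2d^{l-2}]\le C\mu\,\mathbb Ed^{l-1}$.

If $V(v)\ge r$, then by (9) some sample has $g(v;\xi_i)\ge V(v)/2$ with probability at least $cNr^{m/2}=c\mu/r$. Such a sample forces $|p|\ge cV(v)$. Since $d\ge cV(v)$, we obtain
$$\mathbb EV(v)^l\le r^l+Cr\,\mathbb Ed^{l-1}.$$
Put $b=\|V(v)\|_l$. By (8), (15) and $\mu\le r$, we have $\|d\|_l\le C(b+r)$. Thus $b^l\le r^l+Cr(b+r)^{l-1}$. It follows that $b\le Cr$, and so $\|V(w)\|_l\le Cr$.

**Step 2: the normal component.** By (8), $\operatorname{dist}(w^*+t,X)\le C|t|^2$ for small $t\in\mathcal T$. Choose $c_0$ so that this is at most $|t|/2$ when $|t|\le c_0$. Define
$$\mathcal M=\{\pi_X(w^*+t):t\in\mathcal T,\ |t|\le c_0\},\qquad D=\operatorname{dist}(w,\mathcal M).$$
The compact set $\mathcal M\subset X$ contains $w^*$, and its points satisfy $|Q(z-w^*)|\le C|z-w^*|^2$.

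Let $z\in\mathcal M$ be nearest to $w$. Then $D=|z-w|\le|e|$, so $|Q(z-w^*)|\le C|e|^2$. Moreover,
$$|Qe|\le D+C|e|^2,\qquad D\le|Qe|+C|e|^2. \tag{16}$$
For the second inequality, use $t=Pe$ if $|Pe|\le c_0$, and $D\le|e|\le|e|^2/c_0$ otherwise.

Since all $y_j$ are positive,
$$\sum_jy_j\langle a_j,e^+\rangle\le-\sum_jy_j|\langle a_j,e^+\rangle|+CV^+\le-c|Qe^+|+CV^+.$$
Apply (5) with this $z$, and (16) at $w^+$:
$$(D^+)^2+c\mu D^+\le D^2+C\mu\big(V^++|e|^2+|e^+|^2\big).$$
Multiply by $(D^+)^{l-1}$ and take expectations. Hölder's inequality and stationarity give $\mathbb E[D^2(D^+)^{l-1}]\le\mathbb E(D^+)^{l+1}$. By Step 1, what remains is $\|D\|_l^l\le Cr\|D\|_l^{l-1}$. Together with (16), this proves $\|Z\|_l\le Cr$.

**Step 3: the multipliers.** By (4) and (8), $\Lambda+|\Delta|\le C(Z+\mu)$. In the dense regime, $\mu\asymp\theta$, $\|\Lambda\|_l\le C\mu$ and $\|S\|_l\le Cr$ for every $l$. Jensen's and Hölder's inequalities then give (14).

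In the sparse regime, put $W=r+Z$. Since $Z$ is Lipschitz on $\mathbb B$, we have $\Lambda+S\le CW$. By (7) and a union bound,
$$\mathbb P_w(p\ne0)\le CNW^{m/2}=C(\mu/r)(W/r)^{m/2}.$$
Now (14) follows from the moment bounds on $W$ and from $\theta\asymp r$. ∎

So far we have only $\mathbb E|e|^2\le Cr$. Lemma 3 gains the further factor $\theta$.

**Theorem 6.** *Under Assumption 1, for all $\mu\le\bar\mu$, $N\ge1$ and $l\ge2$, the invariant law satisfies*
$$\|w-w^*\|_l^2\le C\,\mathcal E(\mu,N).$$
*If the problem is curved, there is $\mu_0>0$ such that, for all $\mu\le\mu_0$ and $N\ge1$,*
$$\mathbb E|w-w^*|^2\ge c\,\mathcal E(\mu,N).$$

*Proof.* **Upper bound.** Let $t=Pe$. Since $\|Qe\|_l\le Cr\le C\gamma$, it suffices to bound $t$. Its increment is $P\Delta=-\mu P\delta-Pp$.

We have $|P\nabla g(w^+;\xi)|\le C(\sqrt{s(\xi)}+|e^+|)$. Hence (10) gives $|P\Delta|\le C(\mu+\Lambda)\sqrt S$. By (14), for every $k\ge2$,
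$$\big\|\mathbb E_w|P\Delta|^k\big\|_l\le C\mu\theta^{k-1}r^{k/2}\le C\mu\gamma^k. \tag{17}$$

Insert $e^+=t+P\Delta+Qe^+$ in Lemma 3. Since $Pa_j=0$,
$$\mathbb E_w[P\Delta]=-\mu P\big(\nabla f(w^*+t)-\nabla f(w^*)\big)-Ht+\eta,$$
where $H=\sum_j\mathbb E_w[\Lambda_j]\,PH_jP\succeq0$ and
$$|\eta|\le L\mu|Qe|+C\,\mathbb E_w\big[\Lambda(S+|P\Delta|)\big].$$
By (14), $\|H\|_l\le C\mu$ and $\|\eta\|_l\le C\mu(r+\theta\sqrt r)\le C\mu\gamma$. Moreover,
$$\sigma\mu|t|^2-|t||\eta|\ \le\ -\langle t,\mathbb E_wP\Delta\rangle\ \le\ (L\mu+|H|)|t|^2+|t||\eta|. \tag{18}$$

Take expectations in the Taylor bound
$$|t^+|^l\le|t|^l+l|t|^{l-2}\langle t,P\Delta\rangle+C\big(|t|^{l-2}|P\Delta|^2+|P\Delta|^l\big).$$
With $b=\|t\|_l$, stationarity, (17), (18) and Hölder's inequality give
$$b^l\le C\big(\gamma b^{l-1}+\gamma^2b^{l-2}+\gamma^l\big).$$
Hence $b\le C\gamma$.

**Lower bound.** Stationarity, (18) and the upper bound for $l=4$ give
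$$\mathbb E|P\Delta|^2=-2\,\mathbb E\langle t,P\Delta\rangle\le2\|t\|_2\Big((L\mu+\|H\|_4)\|t\|_4+\|\eta\|_2\Big)\le C\mu\gamma\|t\|_2.$$
It therefore suffices to prove
$$\mathbb E|P\Delta|^2\ge c\mu\gamma^2. \tag{19}$$

By stationarity, $\mathbb Ep=-\mu\,\mathbb E\nabla f(w)$, whose norm is at least $c\mu$ for small $\mu_0$. By (4) and (14),
$$c\mu\le\mathbb E\big[\operatorname{dist}(v,X)\,\mathbb P_w(p\ne0)\big]\le C(\mu/\theta)\,\|\operatorname{dist}(v,X)\|_2.$$
Also $\|v-w^*\|_4\le C\theta$. Hence $\|V(v)\|_4\le C\theta$, and (8) gives $\|V(v)\|_2\ge c\theta-C\theta^2$. For small $\mu_0$, the Paley–Zygmund and Markov inequalities show that, with probability at least $c$,
$$V(v)\ge c_1\theta\qquad\text{and}\qquad|e|\le C\gamma,$$
where $c_1>0$ is a constant.

Fix such a $w$, and choose $j_0$ with $\langle a_{j_0},v-w^*\rangle\ge c_1\theta$. Note that $|v-w^*|\le C\theta$. In Lemma 4, take $\kappa$ so small that (12) gives $g(v;\xi)\ge c_1\theta/2$ on $R_{j_0}$.

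Take $J=\{j_0\}$ in the sparse regime. Take $J=\{1,\dots,q\}$ in the dense regime, where $N\ge\mu_0^{-m/2}\ge q$. On $\mathcal A_J$ we have $\Lambda\ge c|p|\ge c\theta$. We claim that on $\mathcal A_J$ also
$$|e^+|\le C\gamma,\qquad V^+\le Cr, \tag{20}$$
with $C$ independent of $M$. In the sparse regime this follows from $|e^+|\le|v-w^*|\le Cr$. In the dense regime, (12) gives $V^+\le C(r+|e^+|^2)$. Then (6) gives $|e^+|^2\le C\gamma^2+C\mu|e^+|^2$, and (20) follows for small $\mu_0$.

By (10) and (20), we can now fix $M$ so that, on $\mathcal A_J$, all samples with $\lambda_i>0$ lie in $\bigcup_jR_j$. Recall that $\gamma=\sqrt\theta\sqrt r$. After a final reduction of $\mu_0$, (13) gives
$$|P\Delta|\ge\langle\nu,p\rangle-\mu|\delta|\ge\Lambda\big(c\sqrt r-C\gamma\big)-C\mu\gamma\ge c\theta\sqrt r .$$
The event $\mathcal A_J$ has probability at least $c\mu/\theta$. Hence $\mathbb E|P\Delta|^2\ge c\mu\theta r$, which is (19). ∎

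We return to SPG-M itself, with an arbitrary starting point and with gradients sampled from the same minibatch as the constraints. Put
$$\mathcal E_\Sigma(\mu,N)=\mathcal E(\mu,N)+\mu\Sigma^2/N.$$
Both $\mathcal E$ and $\mathcal E_\Sigma$ increase with $\mu$. Multiplying $\mu$ by $a\ge1$ multiplies them by at most $a^2$.

**Theorem 7.** *Let Assumption 1 hold.*

**[Constant stepsize]** *For $\mu_k=\mu\le\bar\mu$,*
$$\|w^k-w^*\|_2\le(1-\sigma\mu)^{k/2}\|w^0-w^*\|_2+C\sqrt{\mathcal E_\Sigma(\mu,N)}. \tag{21}$$
*If the problem is curved, and either $\Sigma=0$ or $m\ge3$, then for all sufficiently small $\mu$, uniformly in $N$,*
$$\liminf_{k\to\infty}\mathbb E|w^k-w^*|^2\ge c\,\mathcal E(\mu,N).$$

**[Mixed stepsize]** *For every $T\ge1$ there is a nonincreasing stepsize sequence, depending only on $T,\sigma,L$, such that*
$$\mathbb E|w^T-w^*|^2\le C\exp(-cT)\,|w^0-w^*|^2+C\,\mathcal E(1/T,N)+\frac{C\Sigma^2}{NT}. \tag{22}$$

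*Proof.* **Constant stepsize.** Let $\bar w^k$ be the stationary exact-gradient chain driven by the same minibatches, and let $Y_k=\mathbb E|w^k-\bar w^k|^2$. Both chains project on the same set, so $|w^{k+1}-\bar w^{k+1}|\le|v^k-\bar v^k|$ for every realization.

Given the past, the gradient noise is centred, with variance at most $(2\Sigma^2+2L^2|w^k-w^*|^2)/N$. By Theorem 6, $\mathbb E|w^k-w^*|^2\le2Y_k+C\mathcal E$. Therefore
$$Y_{k+1}\le\big[(1-\sigma\mu)^2+4L^2\mu^2\big]Y_k+C\mu^2(\Sigma^2+\mathcal E)/N.$$
The bracket is at most $1-\sigma\mu$, so
$$Y_k\le(1-\sigma\mu)^kY_0+C\mu(\Sigma^2+\mathcal E)/N.$$
Theorem 6 and the triangle inequality give (21).

Next, $\mu/N\le\theta r^{m/2}=r^{m/2-1}\mathcal E$. If $\Sigma=0$ or $m\ge3$, it follows that $\limsup_kY_k=o(\mathcal E)$ as $\mu\to0$, uniformly in $N$. The lower bound of Theorem 6 thus transfers to $w^k$.

**Mixed stepsize.** Let stage $i\ge1$ consist of $\lceil3\cdot2^i/(\sigma\bar\mu)\rceil$ steps of size $2^{-i}\bar\mu$. Use as many consecutive stages as fit into $T/2$ iterations. Precede them by a stage $0$, with stepsize $\bar\mu$, containing all the remaining iterations. The last stepsize is at most $C/T$.

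Let $b_i$ be the $L^2$ error after stage $i$, and let $\gamma_i^2=\mathcal E_\Sigma(2^{-i}\bar\mu,N)$. By (21),
$$b_0\le(1-\sigma\bar\mu)^{T/4}|w^0-w^*|+C\gamma_0,\qquad b_i\le b_{i-1}/4+C\gamma_i.$$
Since $\gamma_{i-1}\le2\gamma_i$, induction gives $b_i\le(1-\sigma\bar\mu)^{T/4}|w^0-w^*|+2C\gamma_i$. This proves (22). ∎

### 3.1 Total complexity

By (22), a mean squared error $\epsilon$ is reached after
$$T=\mathcal O\Big(\log\frac1\epsilon+\frac{\Sigma^2}{N\epsilon}+T_c\Big)\ \text{ iterations},\qquad T_c=\begin{cases}\dfrac1{N\epsilon^{(m+2)/4}},&N\le\epsilon^{-m/4},\\[2mm]\dfrac1{N^{2/m}\epsilon},&N\ge\epsilon^{-m/4}.\end{cases}$$
The law $1/(N\epsilon)$ of [1] reappears for $m=2$. Beyond the threshold $N=\epsilon^{-m/4}$, the speedup in $T_c$ is superlinear for $m=1$ and sublinear for $m\ge3$.

We now compare SPG-M with the scenario program, which is given the exact objective and unlimited computation.

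**Theorem 8.** *Let Assumption 1 hold and let the problem be curved. Let $\hat w_K$ minimize $f$ subject to $K$ independently sampled constraints. For all sufficiently large $K$,*
$$cK^{-2/m}\le\mathbb E|\hat w_K-w^*|^2\le CK^{-2/m}.$$

*Proof.* Write $\hat e=\hat w_K-w^*$ and $r=K^{-2/m}$. Optimality gives $\langle\nabla f(\hat w_K),\hat e\rangle\le0$, so
$$\sigma|\hat e|^2\le-\langle\nabla f(w^*),\hat e\rangle\le CV(\hat w_K).$$
Thus $\hat w_K\in\mathbb B$, and Lemma 2 gives the upper bound.

Apply Lemma 4 with $N=K$, $\kappa=\kappa_0$ and $J=\{1,\dots,q\}$. Since $\mathbb P(\mathcal A_J)\ge c$, it suffices to show that $|\hat e|\ge c\sqrt r$ on $\mathcal A_J$. We may assume $|\hat e|\le\sqrt r$.

Then (12) gives $V(\hat w_K)\le Cr$. By (7), for a suitable constant $M$, all active samples lie in $\bigcup_jR_j$. Write $-\nabla f(\hat w_K)=\sum_i\hat\lambda_i\nabla g(\hat w_K;\xi_i)$, with multipliers $\hat\lambda_i\ge0$ supported on the active samples. Since $\nabla f(w^*)\ne0$, we have $\sum_i\hat\lambda_i\ge c$ for large $K$. Take the inner product with $\nu\perp\nabla f(w^*)$ and use (13):
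$$L|\hat e|\ge\big(c\sqrt r-C|\hat e|\big)\sum_i\hat\lambda_i.$$
This forces $|\hat e|\ge c\sqrt r$. ∎

Hence, on every curved instance with $m\ge3$, SPG-M with $N=1$ and the mixed stepsize satisfies
$$\frac{\mathbb E|w^K-w^*|^2}{\mathbb E|\hat w_K-w^*|^2}=\mathcal O\Big(K^{-\frac{2(m-2)}{m(m+2)}}\Big).$$
It uses the same samples, and holds only one constraint in memory at a time.

## 4 Application: the Euclidean ball

We show that the dependence on $N$ in (3) is not caused by our choice of stepsizes. Let $\xi$ be uniform on the unit sphere of $\mathbb R^{m+1}$, fix a unit vector $w^*$, and set
$$g(w;\xi)=\langle\xi,w\rangle-1,\qquad f(w;\xi)=\tfrac12\big|w-\tfrac98w^*\big|^2.$$
Then $X$ is the unit ball and $w^*$ is the solution. Assumption 1 holds with $q=1$, $\sigma=L=1$ and $\Sigma=0$. The problem is curved, and $\mathcal T=\{w^*\}^\perp$.

**Theorem 9.** *Start SPG-M at a unit vector $w^0\perp w^*$. For all $N,T\ge1$ and all deterministic stepsizes $\mu_k\in[0,1/4]$,*
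$$\mathbb E|w^T-w^*|^2\ge c\,\mathcal E(1/T,N),$$
*where $c$ depends only on $m$.*

*Proof.* All $w^k,v^k$ have norm at most $9/8$, so $|p|\le1/8$ at every step.

**Step 1: projections create tangential noise.** We claim that
$$\mathbb E_w|Pp|^2\ge c\,b\,\mathcal E(b,N),\qquad\text{where } b=\mathbb E_w|p|. \tag{23}$$
We may assume $d=|v|-1>0$. Put $\hat v=v/|v|$, $\omega=\min\{d,N^{-2/m}\}$ and $\bar b=dN\omega^{m/2}\le d$. A union bound gives $b\le d\min\{1,CNd^{m/2}\}\le C\bar b$. Since $r(\bar b,N)=\omega$,
$$b\,\mathcal E(b,N)\le C\,N\omega^{m/2}\,d^2\omega .$$

Consider the event that one sample $\xi_0$ satisfies $|\xi_0-\hat v|^2\le\omega/2$ and $|P\xi_0|\ge c\sqrt\omega$, while all the others lie at distance greater than $3\sqrt\omega$ from $\hat v$. For small $c$, the region allowed for $\xi_0$ has probability of order $\omega^{m/2}$. The excluded cap has probability at most $\min\{1/2,C/N\}$. So the event has probability at least $cN\omega^{m/2}$.

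On this event, $\lambda=\langle\xi_0,v\rangle-1\ge d/2$. The projection of $v$ on $X_{\xi_0}$ is $x=v-\lambda\xi_0$, with $x-\xi_0\perp\xi_0$ and $|x-\xi_0|\le\frac98\sqrt{\omega/2}$. A constraint $\xi$ violated by $x$ satisfies $|\xi-x|^2<|x|^2-1=|x-\xi_0|^2$, so it lies within $3\sqrt\omega$ of $\hat v$. Thus $x$ satisfies the whole minibatch, and $p=\lambda\xi_0$. Hence $|Pp|^2\ge cd^2\omega$ on the event, which proves (23).

**Step 2: the noise persists.** Let $\Psi(w)=|Pw|^2\exp(-2|w|^2)$. Since $\langle p,w^+\rangle=\Lambda\ge|p|$, we have $|v|^2-|w^+|^2\ge2|p|$. Using $|Pv-Pp|^2\ge\frac12|Pv|^2-|Pp|^2$ and $|p|\le1/8$, we get
$$\begin{aligned}\exp(2|v|^2)\,\Psi(w^+)&\ge(1+4|p|)\,|Pv-Pp|^2\\&\ge|Pv|^2-2\langle Pv,p\rangle+2|p||Pv|^2+\tfrac12|Pp|^2.\end{aligned}$$
By symmetry, $\mathbb E_wp$ is parallel to $v$, and it vanishes unless $|v|>1$. Thus $\langle Pv,\mathbb E_wp\rangle\le|Pv|^2\,\mathbb E_w|p|$. Also $Pv=(1-\mu)Pw$ and $|v|^2\le|w|^2+C\mu$. Therefore
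$$\mathbb E_w\Psi(w^+)\ge\exp(-C\mu)\,\Psi(w)+c\,\mathbb E_w|Pp|^2. \tag{24}$$

**Step 3: summation.** Note that $|w-w^*|^2\ge\Psi(w)$. If $\sum_{k<T}\mu_k\le40$, then (24) gives $\mathbb E\Psi(w^T)\ge c$. This suffices, because $\mathcal E(1/T,N)\le2$.

Otherwise choose $k_0$ with $40\le\sum_{k_0\le k<T}\mu_k\le41$. All sums below run over this range. Let $b_k=\mathbb E_{w^k}|p^k|$. If $\langle w^k,w^*\rangle\ge17/16$, then $|v^k|\ge17/16$, and so $b_k\ge c$. Hence in every case
$$\mu_k\big(\tfrac98-\langle w^k,w^*\rangle\big)\ge\mu_k/16-Cb_k.$$
Sum the identity $w^{k+1}-w^k=\mu_k(\frac98w^*-w^k)-p^k$ to obtain
$$\tfrac94\ge\mathbb E\langle w^T-w^{k_0},w^*\rangle\ge\tfrac{40}{16}-C\sum_k\mathbb Eb_k.$$
Thus $\sum_k\mathbb Eb_k\ge c_2$ for a constant $c_2>0$.

Put $b_*=c_2/(2T)$. By monotonicity, $b\,\mathcal E(b,N)\ge(b-b_*)\,\mathcal E(b_*,N)$ for every $b\ge0$. Iterating (24) from $k_0$ and using (23) gives
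$$\mathbb E\Psi(w^T)\ge c\sum_k\mathbb E\big[b_k\,\mathcal E(b_k,N)\big]\ge\frac{c\,c_2}2\,\mathcal E(b_*,N)\ge c'\,\mathcal E(1/T,N).\qquad∎$$

## 5 Conclusion

For a smooth continuum of constraints, a joint proximal step is worth its $N$ samples, up to constants, as long as $N\le K^{m/(m+2)}$. Beyond that size it is worth more for $m=1$, the same for $m=2$, and less for $m\ge3$. In the last case, a single pass with small minibatches estimates the solution at a faster polynomial rate than the scenario program.

Our comparison concerns the distance to the solution, not the objective value or the constraint violation. The constants depend on the instance, including $n$ and $m$. The lower bounds concern SPG-M and the scenario program, and the best rate over all estimators remains open.
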